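# Multistage Investments from Forecasts Alone: Quadratic Risk and a Logarithmic Factor in Transaction Costs

Claude

*Autonomous unpublished manuscript*

***Abstract*— We study an investor who trades any number of assets over $n$ periods, starts and ends with no position, and faces no position constraints. The objective is expected profit minus a time-invariant quadratic risk penalty and proportional transaction costs. Returns are square integrable and otherwise arbitrary. We construct a policy that uses only the conditional means of future returns and solves $O(n\log n)$ single-period convex problems. Under every return distribution, it earns at least the entire optimal value of a fully informed investor whose cost rate is larger by a factor $O(\log n)$. The implied constants are absolute, though very large. The order $\log n$ is optimal when the number of assets may grow with $n$. Even for one asset, the factor must be at least of order $\sqrt{\log n/\log\log n}$.**

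## I. Introduction

This paper concerns multi-period trading with dependent returns and proportional transaction costs. We ask how much is lost by an investor who can forecast expected returns but knows nothing else about their distribution.

Stochastic programming needs the whole distribution, and its scenario trees grow exponentially with the horizon, see [2]. To avoid both difficulties, Topcu, Calafiore and El Ghaoui [1] optimized affine recourse policies for a single asset using two moments of the returns. Affine policies for several assets are treated in [3]. Another widely used method re-solves a deterministic problem built on current forecasts, [4]. The bounds in [1] concern the best affine policy, and leave open its distance from the best causal one. For heuristics of this kind, that distance is usually estimated numerically, one instance at a time, see [5], [6].

Two lines of work do provide guarantees. With *quadratic* transaction costs, conditional means determine the optimal policy, [7]. This is no longer true with proportional costs, where trading thresholds also depend on how the forecasts fluctuate, see for instance [8]. Online algorithms with movement costs need no distribution at all. They are constant-competitive in one dimension, [9], and have dimension-free ratios that depend on a condition number, [10], [11]. In our problem, such a ratio multiplies the whole shortfall from the frictionless value. It therefore does not ensure even a nonnegative net value when much of the predictability is too weak to trade.

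Here we require the policy to earn the *entire* optimal value, and measure the worth of distributional knowledge in units of the cost rate. We prove that a factor $O(\log n)$ always suffices (Theorem 1). The bound does not depend on the distribution, the number of assets, the risk matrix or the norm that measures trades. It assumes exact conditional means, a time-invariant quadratic risk penalty, zero initial and final positions, and no constraints. We prove a matching lower bound with many assets (Theorem 2), and show that no horizon-independent factor exists even for one asset (Theorem 3).

The policy uses a pyramid of moving averages, as in [12], and soft thresholding, [13]. It is known that thresholding multiscale coefficients minimizes deterministic total variation objectives up to a constant factor, [14]. Our task is to make such a construction causal, and then to remove the constant factor from the quadratic term without being able to forecast our own future trades. The proof of Theorem 2 uses the classical shadow price argument, see [15].

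## II. Problem setup

There are $d$ assets and $n\ge2$ periods. The filtration $\mathcal F_1\subseteq\dots\subseteq\mathcal F_n$ describes the information available when the positions $u_1,\dots,u_n\in\mathbf R^d$ are chosen. The return $y_t\in\mathbf R^d$ of period $t$ is square integrable. A *causal policy* is a square integrable adapted process $u$, with $u_0=u_{n+1}=0$. Given a matrix $\Sigma\succ0$, a norm $N$ on $\mathbf R^d$ and a cost rate $c>0$, its turnover and value are

$$T(u)\doteq\mathbf E\sum_{t=1}^{n+1}N(u_t-u_{t-1}),\qquad J_c(u)\doteq\mathbf E\sum_{t=1}^n\left(y_t^Tu_t-u_t^T\Sigma u_t\right)-c\,T(u). \tag{1}$$

Bid-ask spreads correspond to a weighted $\ell_1$ norm $N$. We call these data a *market*, and denote by $J^*(c)$ the supremum of (1) over causal policies.

The *forecasts* issued at time $t$ are

$$\hat y_{s|t}\doteq\mathbf E[y_s\mid\mathcal F_t],\qquad s=t,\dots,n.$$

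A causal policy is *forecast-based* if $u_t$ is a function of the forecasts issued up to time $t$. The supremum of (1) over such policies is $J^{\rm fc}(c)$. We seek the smallest factor $K$ for which

$$J^{\rm fc}(c)\ \ge\ J^*(Kc) \tag{2}$$

holds in every market of horizon $n$. Our upper bound uses one rule for all distributions. Our lower bounds hold even if the rule is tailored to the market.

*Remark 1:* For $d=1$, (1) is the objective of problem $P_1$ in [1], with $u_0=0$, equal risk weights and unit growth factors. There, $y=\hat y+Yx$. If the innovations $x$ are martingale differences, which is more than [1] assumes, the forecasts are affine functions of past innovations, determined by $(\hat y,Y)$.

The growth factors $g_t=1+\hat y_t$ of [1] change the turnover by at most $T(u)\sum_t|\hat y_t|$. When this sum is at most $1/2$, including them multiplies the factor in Theorem 1 by at most three. Risk matrices $w_t\Sigma$ with positive integer weights are also covered, with $\sum_tw_t$ in place of $n$. One splits period $t$ into $w_t$ equal periods with the same information, and averages the resulting positions.

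Section III introduces a multiscale substitute for the turnover. Section IV defines the policy and proves the upper bound. Section V gives the lower bounds, and Section VI shows that affine recourse and plain re-solving lack the guarantee. Section VII concludes, and the remaining proofs are in the Appendix.

## III. Multiscale recourse and transactions penalty

Extend time to all integers, with $\mathcal F_t=\mathcal F_1$ for $t<1$ and $\mathcal F_t=\mathcal F_n$ for $t>n$. Let $\mathcal X$ be the Hilbert space of adapted $\mathbf R^d$-valued processes with inner product $\langle x,x'\rangle\doteq\mathbf E\sum_t2x_t^T\Sigma x'_t$. The frictionless position is $M_t\doteq(2\Sigma)^{-1}\hat y_{t|t}$ for $1\le t\le n$, and $M_t\doteq0$ otherwise. For a causal policy extended by zero,

$$J_c(u)=\tfrac12\|M\|^2-\tfrac12\|M-u\|^2-c\,T(u). \tag{3}$$

Write $(Zx)_t\doteq x_{t-1}$ and $\mathcal N(x)\doteq\mathbf E\sum_tN(x_t)$, and extend the turnover to $\mathcal X$ by $T(x)\doteq\mathcal N((1-Z)x)$. Let $N_*(q)\doteq\max\{2q^T\Sigma x:N(x)\le1\}$.

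### A. Positions as sums of tents

Let $L\doteq\lceil\log_2n\rceil$. For $k=0,\dots,L$ and $h=2^k$, define the causal filters

$$H_k\doteq\Big(\frac1h\sum_{i=0}^{h-1}Z^i\Big)^2,\qquad Q_k\doteq\Big(\frac{1+Z^h}2\Big)^2,\qquad G_k\doteq1+\Big(1-\frac1h\Big)(1-Z^h).$$

Thus $H_0=1$ and $H_{k+1}=Q_kH_k$. The impulse response of $H_k$ is a tent, that is, a position built up and then unwound at constant speed.

Let $\mathcal K\doteq\mathcal X^{L+1}$ be the space of coefficient arrays $b=(b_0,\dots,b_L)$, with the product inner product. An array generates the position $Sb\doteq\sum_kH_kb_k$. The adjoint of $S$ is

$$(S^*x)_{k,t}=\mathbf E[(H_k^\dagger x)_t\mid\mathcal F_t],\qquad H_k^\dagger(Z)\doteq H_k(Z^{-1}).$$

The entries of $S^*M$ are linear combinations of current forecasts, and so are available to the investor. The entries of $S^*u$ are in general not available when $u$ is a nonlinear function of the forecasts. We shall replace them by the linear extrapolations $Gu\doteq(G_0u,\dots,G_Lu)$. The resulting error operator is $D\doteq S^*-G$.

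Finally, set

$$(Rg)_k\doteq g_k-Q_kg_{k+1}\quad(k<L),\qquad(Rg)_L\doteq g_L,\qquad A\doteq RS^*.$$

Telescoping gives $SRg=g_0$. Hence $SAx=x$ for every $x\in\mathcal X$.

### B. A substitute for the turnover

On $\mathcal K$ we use the mutually dual, possibly infinite, norms

$$|b|_1\doteq\sum_k2^{-k}\mathcal N(b_k),\qquad|q|_\infty\doteq\sup_{k,t}\ \operatorname{ess\,sup}\ 2^kN_*(q_{k,t}).$$

On $\mathcal X$ we define

$$B_*(r)\doteq|S^*r|_\infty,\qquad B(x)\doteq\sup\{\langle r,x\rangle:B_*(r)\le1\}.$$

The next lemma, proved in the Appendix, collects the estimates we need. The horizon enters only through the last one.

*Lemma 1:* Let $C_0\doteq1008$. For $x\in\mathcal X$ and $b\in\mathcal K$:

(a) $B(Sb)\le|b|_1$ and $\|Sb\|^2\le3|b|_1|b|_\infty$;

(b) $|Ax|_\infty\le\frac32B_*(x)$;

(c) $|Ax|_1\le C_0B(x)$ and $|Dx|_1\le C_0B(x)$;

(d) $T(x)\le2B(x)$;

(e) $B(x)\le(L+1)T(x)$ if $x$ vanishes outside $\{1,\dots,n\}$. $\triangleleft$

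### C. Shrinkage

The following facts about proximal maps are also proved in the Appendix.

*Lemma 2:* Let $(p,p_*)$ be either $(B,B_*)$ on $\mathcal X$ or $(|\cdot|_1,|\cdot|_\infty)$ on $\mathcal K$. Fix an element $g$ of the space. For $\theta>0$, the function $\frac12\|g-v\|^2+\theta p(v)$ has a unique minimizer $v_\theta$, and:

(a) $p_*(g-v_\theta)\le\theta$ and $\langle g-v_\theta,v_\theta\rangle=\theta p(v_\theta)$;

(b) $p(v_\theta)$ is finite and nonincreasing in $\theta$;

(c) the difference $x=v_\theta-v_{2\theta}$ satisfies $p_*(x)\le3\theta$, $p(x)\le2p(v_\theta)$ and $\langle g,x\rangle\ge\theta p(v_\theta)$. $\triangleleft$

On $\mathcal K$ we denote the minimizer by $\Pi_\theta g$. Each of its entries solves a single-period portfolio problem:

$$(\Pi_\theta g)_{k,t}=\arg\min_{x\in\mathbf R^d}\ (x-g_{k,t})^T\Sigma(x-g_{k,t})+\theta2^{-k}N(x). \tag{4}$$

On $\mathcal X$ we put

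$$\ell_\theta(x)\doteq\tfrac12\|M-x\|^2+\theta B(x).$$

From now on, $v_\theta$ is the minimizer of $\ell_\theta$ and $\Lambda(\theta)$ is its minimum value. These depend on the distribution, and are used only in the analysis.

## IV. A forecast-based policy that attains $J^*(Kc)$

### A. A first approximation

Consider the position obtained by shrinking the coefficients of $M$:

$$u^\theta\doteq S\,\Pi_{3\theta}\,AM.$$

Its excess loss is controlled by the trading term of the optimum alone, however large the quadratic term may be.

*Lemma 3:* With $C_1\doteq33C_0$, we have $\ell_\theta(u^\theta)\le\Lambda(\theta)+C_1\theta B(v_\theta)$. $\triangleleft$

*Proof.* Write $v=v_\theta$, $r=M-v$, $b=\Pi_{3\theta}AM$ and $q=AM-b$. By Lemmas 1(b) and 2(a),

$$|Ar|_\infty\le\tfrac32\theta,\qquad|q|_\infty\le3\theta,\qquad\langle q,b\rangle=3\theta|b|_1.$$

The error $e\doteq b-Av=Ar-q$ therefore has $|e|_\infty\le\frac92\theta$, and

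$$0\le\|e\|^2=\langle Ar-q,b\rangle-\langle e,Av\rangle\le-\tfrac32\theta|b|_1+\tfrac92\theta|Av|_1.$$

Hence $|b|_1\le3|Av|_1$ and $|e|_1\le4|Av|_1$. Since $u^\theta-v=Se$ and $\langle r,v\rangle=\theta B(v)$, Lemma 1(a) gives

$$\ell_\theta(u^\theta)=\Lambda(\theta)+\tfrac12\|Se\|^2-\langle r,u^\theta\rangle+\theta B(u^\theta)\le\Lambda(\theta)+27\theta|Av|_1+6\theta|Av|_1.$$

Lemma 1(c) completes the proof. $\square$

### B. A correction for weak signals

The second ingredient adds small trades to a given position $U$. Fix

$$\tau\doteq16c,\qquad\Theta\doteq4C_0\tau,$$

and define

$$g\doteq S^*M-GU,\qquad U^+\doteq U+\tfrac1{36}S(\Pi_\tau g-\Pi_{2\tau}g). \tag{5}$$

*Lemma 4:* If $U\in\mathcal X$ and $B(U)<\infty$, then

$$\ell_{2c}(U^+)\le\ell_\Theta(U)-\frac{\Theta B(v_\Theta)}{2592\,C_0}.\qquad\triangleleft$$

*Proof.* Put $b=\Pi_\tau g$, $o=b-\Pi_{2\tau}g$ and $\eta=1/36$. By Lemma 2(c), $|o|_\infty\le3\tau$, $|o|_1\le2|b|_1$ and $\langle g,o\rangle\ge\tau|b|_1$. Since $S^*(M-U)=g-DU$, Lemma 1 yields

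$$\langle M-U,So\rangle\ge\tau|b|_1-3\tau C_0B(U),\qquad\|So\|^2\le18\tau|b|_1.$$

Expanding the square,

$$\begin{aligned}\ell_{2c}(U^+)&\le\ell_{2c}(U)+3\eta\tau C_0B(U)-\eta(\tau-9\eta\tau-4c)|b|_1\\&=\ell_{2c}(U)+\frac{\tau C_0}{12}B(U)-\frac\tau{72}|b|_1.\end{aligned} \tag{6}$$

It remains to bound $|b|_1$ from below. Let $x=v_\Theta-v_{2\Theta}$. Lemmas 1 and 2(c) give $B_*(x)\le3\Theta$, $|Ax|_\infty\le\frac92\Theta$ and $|Ax|_1\le2C_0B(v_\Theta)$. Using $x=SAx$ and $|g-b|_\infty\le\tau$, we obtain

$$\begin{aligned}\Theta B(v_\Theta)\le\langle M,x\rangle&=\langle U,x\rangle+\langle b-DU,Ax\rangle+\langle g-b,Ax\rangle\\&\le3\Theta B(U)+\tfrac92\Theta\big(|b|_1+C_0B(U)\big)+2\tau C_0B(v_\Theta).\end{aligned}$$

The last term equals $\frac12\Theta B(v_\Theta)$. It follows that $|b|_1\ge\frac19B(v_\Theta)-2C_0B(U)$. Substitution into (6) gives

$$\ell_{2c}(U^+)\le\tfrac12\|M-U\|^2+\Big(2c+\frac{\tau C_0}9\Big)B(U)-\frac\tau{648}B(v_\Theta).$$

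The claim follows because $2c+\tau C_0/9\le\Theta$. $\square$

### C. The policy

We now average the first approximation over many thresholds. This makes its error smaller than the gain in Lemma 4. Define the absolute constants

$$C_2\doteq\sum_{j\ge1}2^j\max\Big\{C_1-\frac{j-1}2,\,0\Big\},\qquad m\doteq\lceil2592\,C_0C_2\rceil,$$

and let $\theta_j\doteq2^j\Theta$. The policy is

$$U\doteq\frac1m\sum_{j=1}^mu^{\theta_j},\qquad u^{\rm fc}_t\doteq U^+_t\quad(t=1,\dots,n). \tag{7}$$

*Theorem 1:* The policy (7) is forecast-based, and its rule depends only on $n$, $\Sigma$, $N$ and $c$. Along any path it requires linear filtering and $O(n\log n)$ problems of the form (4). In every market,

$$J_c(u^{\rm fc})\ \ge\ J^*(Kc),\qquad K=C\,(1+\lceil\log_2n\rceil), \tag{8}$$

where $C\doteq2^{m+6}C_0$ is an absolute constant. $\triangleleft$

*Proof.* The policy is obtained from $S^*M$ by causal filters and the entrywise maps (4), so it is forecast-based. Entries with $t<1$ are computed at time $1$. Each of the $m+2$ arrays to be shrunk has $L+1$ levels and vanishes outside a window of $O(n)$ periods. This gives the count.

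Let $\beta_j\doteq\theta_jB(v_{\theta_j})$ for $j\ge0$. By Lemma 2(b), $\beta_j\le2^j\beta_0$. Moreover,

$$\Lambda(\theta_j)=\ell_{\theta_{j-1}}(v_{\theta_j})+\tfrac12\beta_j\ge\Lambda(\theta_{j-1})+\tfrac12\beta_j,$$

so that $\Lambda(\theta_j)\le\Lambda(\theta_m)-\frac12\sum_{i=j+1}^m\beta_i$. By convexity, the inequality $\Theta\le\theta_j$, and Lemma 3,

$$\begin{aligned}\ell_\Theta(U)&\le\frac1m\sum_{j=1}^m\big(\Lambda(\theta_j)+C_1\beta_j\big)\\&\le\Lambda(\theta_m)+\frac1m\sum_{j=1}^m\Big(C_1-\frac{j-1}2\Big)\beta_j\ \le\ \Lambda(\theta_m)+\frac{C_2}m\beta_0.\end{aligned}$$

Lemma 4 and the choice of $m$ now give $\ell_{2c}(U^+)\le\Lambda(\theta_m)$.

The process $U^+$ has finite support. Setting it to zero outside $\{1,\dots,n\}$ therefore increases neither its turnover nor its distance from $M$. For any causal policy $v$, Lemma 1(d) and (e) yield

$$\tfrac12\|M-u^{\rm fc}\|^2+cT(u^{\rm fc})\le\ell_{2c}(U^+)\le\ell_{\theta_m}(v)\le\tfrac12\|M-v\|^2+\theta_m(L+1)T(v).$$

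Since $\theta_m=Cc$, (8) follows from (3). $\square$

*Remark 2:* The guarantee holds for each distribution separately. It implies $J_c(u^{\rm fc})\ge0$, however weak the signals are. Since $J^*$ is convex in $c$, it also implies

$$J^*(0)-J_c(u^{\rm fc})\le K\,[J^*(0)-J^*(c)].$$

So the same policy approximates the optimal loss due to costs within a factor $O(\log n)$, at equal cost rates and for any number of assets.

## V. Lower bounds on the cost factor

In both constructions, $\mathcal F_t=\mathcal F'_t\vee\sigma(\omega)$, where $\omega$ is a uniformly random bit string. The forecasts will be adapted to the smaller filtration $\mathcal F'$. Knowing $\omega$ thus changes no conditional mean, and any bound on $\mathcal F'$-adapted policies also bounds $J^{\rm fc}$. Appending periods with zero returns changes neither $J^*$ nor $J^{\rm fc}$, so it suffices to treat the smallest horizon in each statement.

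### A. Many assets

*Theorem 2:* Let $L\ge1$ and $q\ge2$ be integers, and let $n\ge2q^L$. There is a market with $N=\|\cdot\|_1$ and $n^{O(\log n)}$ assets in which $0<J^*(Lc/24)<\infty$ and

$$J^{\rm fc}(c)\le\frac{33}q\,J^*(Lc/24).\qquad\triangleleft$$

Taking $q=34$ and using Theorem 1, *the smallest factor in (2) is of order exactly $\log n$.* Taking $L=24K$ for a fixed integer $K$, forecast-based policies may earn only a fraction $O(n^{-1/(24K)})$ of $J^*(Kc)$.

*Proof.* Let $n=2q^L$, $c=2$ and $h_k=q^{k-1}$. In the market below, each profitable trade creates risk on $L$ time scales. An investor who knows $\omega$ can arrange to hedge $L$ such risks with a single trade.

*1) Information.* For each $s\le n$, let $\omega^s\in\{0,1\}^L$ be uniform. For each $i\le n/2$, let $\xi_i$ be a uniform sign. All these variables are independent. The filtration $\mathcal F'$ reveals $\xi_i$ at time $i$, and the bit $\omega^s_k$ at time $\max\{1,s-h_k\}$.

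*2) Factors.* A factor is a triple $f=(i,k,\nu)$, where $1\le i\le n/2$, $1\le k\le L$, and $\nu=(\nu_k,\dots,\nu_L)$ is a bit string. Its hedging date is $s=i+2h_k$. It is *active* if $\nu_j=\omega^s_j$ for all $j>k$. This event is in $\mathcal F'_i$, since $h_j\ge2h_k$. For each $(i,k)$, exactly two factors are active. The premium of $f$ is

$$\pi^f_t\doteq\frac{\xi_i}{h_{k+1}}\,\mathbf 1\{f\text{ active}\}\,\mathbf 1\{i\le t<i+h_{k+1}\}.$$

*3) Assets.* There are two kinds.

- A *signal asset* $(i,\nu^1,\dots,\nu^L)$ has unit exposure to each factor $(i,k,\nu^k)$. Its return is the sum of their premia.
- A *hedge asset* $(s,\eta,\sigma)$, with $s\le n$, $\eta\in\{0,1\}^L$ and $\sigma\in\{\pm1\}^L$, has zero return. It has exposure $\sigma_k$ to $(s-2h_k,k,(\eta_k,\dots,\eta_L))$ whenever this factor exists.

The number of assets is $\frac n22^{L(L+1)/2}+n4^L=n^{O(\log n)}$. With $X$ the exposure matrix and $\epsilon>0$ small, define

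$$u^T\Sigma u\doteq\sum_{f=(i,k,\nu)}\frac{(Xu)_f^2}{h_{k+1}}+\epsilon\|u\|_2^2.$$

From time $i$ on, all premia of a factor $(i,k,\nu)$ are known in $\mathcal F'$. Before time $i$, their conditional means given $\mathcal F_t$ vanish because of the sign $\xi_i$. Hence the forecasts are $\mathcal F'$-adapted.

*4) The informed investor.* At each time $i\le n/2$, buy $x\xi_i$ units of the signal asset with $\nu^k=(\omega_j^{i+2h_k})_{j\ge k}$. At each time $s$, buy $x$ units of the hedge asset $(s,\omega^s,\sigma)$ with $\sigma_k=-\xi_{s-2h_k}$ wherever this is defined. Hold everything until the end.

Each signal trade earns $xL$, and its $k$-th exposure is cancelled after $2h_k$ periods. The turnover, including liquidation, is at most $3nx$. Apart from the $\epsilon$ term, the value at cost rate $Lc/24=L/12$ is at least

$$\frac n2\Big(xL-\frac{2Lx^2}q\Big)-\frac{nLx}4.$$

For $x=q/8$ this equals $nLq/64$. For small $\epsilon$ we conclude that $J^*(Lc/24)\ge nLq/66$.

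*5) Policies adapted to $\mathcal F'$.* For $f=(i,k,\nu)$ with hedging date $s$, let $W^f_t=1$ for $t<i+h_k$, and $W^f_t=2\cdot\mathbf 1\{\nu_k\ne\omega^s_k\}$ for $t\ge i+h_k$. This is an $\mathcal F'$-martingale. Let $\zeta^f_t\doteq\mathbf 1\{t\ge i\}\sum_{r\ge t}\pi^f_r$, so that $|\zeta^f_t|\le1$ and $\zeta^f_{n+1}=0$. Writing $\mathbf E'_t$ for expectation given $\mathcal F'_t$, we have

$$\zeta^f_t-\mathbf E'_t\zeta^f_{t+1}=\pi^f_t,\qquad W^f_t\zeta^f_t-\mathbf E'_t[W^f_{t+1}\zeta^f_{t+1}]=W^f_t\pi^f_t.$$

Define $z^a_t\doteq\sum_fX_{fa}(1-W^f_t)\zeta^f_t$ for a signal asset $a$, and $z^a_t\doteq-\sum_fX_{fa}W^f_t\zeta^f_t$ for a hedge asset. In both cases,

$$y^a_t=z^a_t-\mathbf E'_tz^a_{t+1}+\sum_fX_{fa}W^f_t\pi^f_t. \tag{9}$$

We claim that $|z^a_t|\le2$. For a signal asset, the $k$-th term vanishes unless $h_k\le t-i<h_{k+1}$, so at most one term is nonzero. For a hedge asset $(s,\eta,\sigma)$, suppose the $k$-th term is nonzero. Then $t\ge s-2h_k$, and $\eta_j=\omega^s_j$ for all $j>k$. For such $j$ we have $t\ge s-h_j$, so the $j$-th factor has $W_t=0$. Again at most one term is nonzero, and the claim follows.

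For an $\mathcal F'$-adapted policy $u$, summation by parts gives

$$\mathbf E\sum_{t=1}^n(z_t-\mathbf E'_tz_{t+1})^Tu_t=\mathbf E\sum_{t=1}^nz_t^T(u_t-u_{t-1})\le2T(u).$$

Insert (9) into (1) and maximize over each exposure $(Xu_t)_f$ separately. This yields

$$J_2(u)\le\mathbf E\sum_{t,f}\frac{h_{k+1}}4(W^f_t\pi^f_t)^2\le\frac{nL}2,$$

because $(W^f_t)^2$ sums to at most $4$ over the two active factors of each $(i,k)$. Comparison with step 4 proves the theorem. $\square$

### B. A single asset

With one asset there are no hedges to combine. A different obstruction remains: conditional means do not distinguish a small persistent drift from a change in the timing of a rare large event. The Appendix uses this to prove the following result.

*Theorem 3:* Let $L\ge2$ be an integer and $n\ge(3L)^L$. There is a market with $d=1$ in which $J^{\rm fc}(c)<J^*(Kc)$ for every $0<K<\sqrt L/384$. Hence, even for one asset, (2) requires $K=\Omega(\sqrt{\log n/\log\log n})$. $\triangleleft$

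*Remark 3:* These markets contain signals other than past returns. The lower bounds persist for an investor who observes every signal but does not know the joint law. To see this, replace the observation $\omega$ by $\omega\oplus a$, where the bit string $a$ indexes the law. All these laws have the same return distribution, the same forecasts and the same function $J^*$. For uniformly random $a$, the observation $\omega\oplus a$ is independent of the original market. So any policy that does not depend on $a$ obeys, for some $a$, the bound proved for $\mathcal F'$-adapted policies.

## VI. Examples

Two single-asset examples, with $\Sigma=1$ and returns of the form used in [1], show that the standard methods do not satisfy (8). In both, $\mathcal F_t=\sigma(x_1,\dots,x_{t-1})$.

*Affine recourse.* Let $n=2$, $c=1$, $y_1=x_1$ and $y_2=x_1+x_2$, with independent standard normal $x_1,x_2$. An affine policy with $u_2=a+bx_1$ has expected profit $b$ and turnover at least $2\mathbf E|u_2|\ge|b|$. Its value is therefore at most zero. Trading only when $|x_1|>2K$ shows that

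$$J^*(K)\ge\tfrac14\mathbf E\big[\max\{|x_1|-2K,0\}^2\big]>0.$$

No finite factor suffices for affine recourse.

*Re-solving the open-loop problem.* Let $n$ be even, $c=7n$, and $y_t=P_t+x_t$, where $P_t=x_1+\dots+x_{t-1}$ and the $x_t$ are independent uniform signs. At each time, optimize the remaining objective with returns replaced by their forecasts, and execute the first trade.

All forecasts at time $t$ equal $P_t$. The optimal plan is then constant, since replacing a plan by its time average cannot lower its value. Let $V_t(P,u)$ be the value of this plan for forecast $P$ and inherited position $u$. We have $V_1(0,0)=0$, so telescoping gives

$$J_c(u)=\sum_{t<n}\mathbf E\big[V_{t+1}(P_{t+1},u_t)-V_{t+1}(P_t,u_t)\big].$$

By convexity in $P$, the $t$-th term is at most $(n-t)\mathbf E[u_{t+1}x_t]=(n-t)\mathbf E[(u_{t+1}-u_t)x_t]$. Thus $J_c(u)\le nT(u)$. The frictionless bound gives $J_c(u)\le n^2/8-7nT(u)$, and together these imply $J_c(u)\le n^2/64$.

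Holding $P_{n/2+1}/2$ during the second half of the horizon shows that $J^*(Kc)\ge n^2/16-7Kn\sqrt{n/2}$. Re-solving therefore needs $K\ge\sqrt n/110$.

## VII. Conclusions

For unconstrained trading with time-invariant quadratic risk and proportional costs, all knowledge beyond conditional mean returns is worth at most a logarithmic factor in the cost rate. With many assets, it can be worth that much. The policy attaining this bound uses no scenarios and no conditioning assumption on the risk matrix.

The constants $m$ and $C$ in our proof are far too large for numerical use, so Theorem 1 settles the order of growth rather than a practical tuning. For a single asset, the exact order remains open between $\sqrt{\log n/\log\log n}$ and $\log n$.

## Appendix

**Preliminaries.** We use Moreau's decomposition, [16]. Let $\mathcal C$ be a nonempty closed convex subset of a Hilbert space, with support function $p$. Then $\frac12\|g-v\|^2+\theta p(v)$ has the unique minimizer $v=g-r$, where $r$ is the projection of $g$ onto $\theta\mathcal C$, and $\langle r,v\rangle=\theta p(v)$.

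The *mass* of a Laurent polynomial $\phi(Z)$ is the sum of the absolute values of its coefficients. We have $\mathcal N(\phi x)\le\operatorname{mass}(\phi)\,\mathcal N(x)$, and conditional expectations do not increase $\mathcal N$. The filters $H_k$ and $Q_k$ have mass $1$, and $G_k$ has mass at most $3$.

**Proof of Lemma 1.** (a) If $B_*(r)\le1$, then $\langle r,Sb\rangle=\langle S^*r,b\rangle\le|b|_1$. For $l\ge k$,

$$|\langle H_kb_k,H_lb_l\rangle|\le\mathcal N(b_k)\,2^{-l}|b|_\infty.$$

Summing, and using $2^{-k}+2\sum_{l>k}2^{-l}\le3\cdot2^{-k}$, gives the second bound.

(b) The definition of $R$ gives $|Rg|_\infty\le\frac32|g|_\infty$. It also gives $|Rg|_1\le3|g|_1$, which we use below.

(c) We first record a duality argument. Suppose a bounded linear map $F:\mathcal X\to\mathcal K$ satisfies $|FSb|_1\le\gamma|b|_1$ for all $b$. If $|q|_\infty\le1$, then $\langle S^*F^*q,b\rangle\le\gamma|b|_1$ for all $b$. Hence $B_*(F^*q)\le\gamma$, and so $\langle q,Fx\rangle\le\gamma B(x)$. Therefore

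$$|FSb|_1\le\gamma|b|_1\ \ \forall b\quad\Longrightarrow\quad|Fx|_1\le\gamma B(x)\ \ \forall x. \tag{10}$$

The $k$-th component of $D$ is the filter $H_k^\dagger-G_k$ followed by a conditional expectation. The $k$-th component of $RG$ is $G_k-Q_kG_{k+1}$ for $k<L$, and $G_L$ for $k=L$. Let $\phi_k$ denote either family of filters, and put $h=2^k$. Each $\phi_k$ has mass at most $6$ and exponents in $[-4h,4h]$.

At $Z=1$, the filters $H_k^\dagger$, $G_k$, $Q_k$ and $G_{k+1}$ all equal $1$. Their derivatives there are $1-h$, $1-h$, $h$ and $1-2h$. So $\phi_k$ has a double zero at $1$ whenever $k<L$.

For any integer $i$, the quotient $(Z^i-1-i(Z-1))/(Z-1)^2$ is a Laurent polynomial with nonnegative coefficients summing to $i(i-1)/2$. This sum is at most $10h^2$ for $|i|\le4h$. Consequently, $\phi_k/(1-Z)^2$ has mass at most $60h^2$ for $k<L$. Also, $(1-Z)^2H_j=4^{-j}(1-Z^{2^j})^2$ has mass $4^{1-j}$. It follows that

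$$\operatorname{mass}(\phi_kH_j)\le\begin{cases}6,&k\ge j,\\240\cdot4^{k-j},&k<j,\end{cases}\qquad\sum_k2^{-k}\operatorname{mass}(\phi_kH_j)\le252\cdot2^{-j}.$$

Thus $|DSb|_1$ and $|RGSb|_1$ are both at most $252|b|_1$. Since $A=RG+RD$, we get $|ASb|_1\le1008|b|_1$. Now apply (10).

(d) The filter $(1-Z)H_k$ has mass at most $2^{1-k}$. Apply (10) to $Fx=((1-Z)x,0,\dots,0)$.

(e) We have $x=Sb$ with $b=R(x,\dots,x)$. For $k<L$ and $h=2^k$,

$$b_k=\tfrac12(1-Z^h)x+\tfrac14(1-Z^{2h})x,$$

so $\mathcal N(b_k)\le hT(x)$. Finally, $\mathcal N(b_L)=\mathcal N(x)\le nT(x)\le2^LT(x)$. The claim follows from (a). $\square$

**Proof of Lemma 2.** In both cases, $p$ is the support function of the closed convex set $\{p_*\le1\}$. Existence, uniqueness, finiteness and (a) follow from Moreau's decomposition. Adding the optimality inequalities for $\theta<\theta'$ gives $(\theta'-\theta)(p(v_\theta)-p(v_{\theta'}))\ge0$, which proves (b).

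For (c), write $v=v_\theta$, $v'=v_{2\theta}$, $r=g-v$ and $r'=g-v'$. Then $x=v-v'=r'-r$, and the first two bounds follow from (a) and (b). Since $g=x+v'+r$,

$$\langle g,x\rangle=\|x\|^2+\langle v',r'\rangle+\langle r,v\rangle-2\langle r,v'\rangle\ge2\theta p(v')+\theta p(v)-2\theta p(v').\qquad\square$$

**Proof of Theorem 3.** Let $\Sigma=1$, $N=|\cdot|$, $c=2$, $n_k=(3L)^k$ and $n=n_L$. Define $\delta$, $p$ and $\Gamma$ by

$$\delta=\frac1{4\sqrt L},\qquad(1-p)^L=1-\frac1{3L},\qquad\Gamma=\frac\delta p.$$

Then $1/(3L^2)\le p\le1/6$. Let $\omega_1,\dots,\omega_L$ be independent uniform signs.

*1) The market.* We define episodes of level $k=0,\dots,L$ recursively. Let $\varphi_k(s)$ be the expected return, given $\omega$, at $s$ periods after the start of a level $k$ episode. We show by induction that $\varphi_k$ does not depend on $\omega$, is nondecreasing, vanishes for $s<0$, and equals $\Gamma/n_k$ for $s\ge n_k-1$.

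A level $0$ episode pays the return $\Gamma$ in every remaining period. For $k\ge1$, put $h=n_{k-1}$ and

$$\psi(s)\doteq\frac{\varphi_{k-1}(s)-\varphi_{k-1}(s-2h)}{2\Gamma}.$$

By the induction hypothesis, $\psi$ is nonnegative, is supported in $[0,3h)$, and sums to $1$.

A level $k$ episode has up to $L$ consecutive rounds of length $3h$. At the start of each round, before trading, a fresh variable $\xi\in\{0,\pm1\}$ is observed, with

$$\mathbf{Prob}\{\xi=0\mid\omega\}=p,\qquad\mathbf{Prob}\{\xi=\pm1\mid\omega\}=\tfrac12(1-p\pm\omega_k\delta).$$

- If $\xi\ne0$, the round is *completed*, and its returns are $\xi\psi(s)$ for $0\le s<3h$.
- If $\xi=0$, the episode stops, $\omega_k$ is revealed, and a level $k-1$ episode follows. It starts at once if $\omega_k=-1$, and after $2h$ periods of zero returns if $\omega_k=1$.

If all $L$ rounds are completed, all later returns are zero. The market starts with a level $L$ episode at time $1$. The filtration $\mathcal F'$ records the observed variables $\xi$ and the revealed signs.

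Given $\omega$, a round that is reached contributes, together with any episode it triggers, the expected returns

$$\omega_k\delta\psi(s)+p\Big[\frac{\varphi_{k-1}(s)+\varphi_{k-1}(s-2h)}2-\omega_k\Gamma\psi(s)\Big]=p\,\frac{\varphi_{k-1}(s)+\varphi_{k-1}(s-2h)}2.$$

Shift this by $3hi$, weight it by $(1-p)^i$, and sum over $0\le i<L$. The result is $\varphi_k$, and it has the stated properties.

At any time, the forecast consists of returns already announced, contributions of future rounds, or the profile of a scheduled episode. None of these depends on unrevealed signs, so the forecasts are $\mathcal F'$-adapted. Level $k$ is reached with probability $n_k/n$. Let $V$ be $\Gamma^2/4$ times the expected number of periods spent at level $0$.

*2) Policies adapted to $\mathcal F'$.* Level $0$ contributes at most $V$ to profit minus risk. The profit in a completed round is $\xi$ times a weighted average of $u$ over that round. Replace this average by a reference position $\bar u$. In the first round of an episode, $\bar u$ is the position held just before the round. In later rounds, $\bar u$ is the mean of $u$ over the preceding round. Each trade affects at most two replacements, so the total expected error is at most $2T(u)$. This is absorbed by the transaction cost.

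The terms $\xi\bar u$ may now be summed over all rounds reached, since the added terms have $\xi=0$. Let $\hat\omega$ be the conditional mean of $\omega_k$ given the observations preceding $\xi$. The conditional mean of $\xi$ is $\delta\hat\omega$. In a first round, $\hat\omega=0$. In a later round we subtract the risk of the preceding round, which is at least $3h\bar u^2$, and use

$$\delta\hat\omega\bar u-3h\bar u^2\le\frac{\delta^2\hat\omega^2}{12h}.$$

Conditionally on reaching the round and on $\omega_k$, the earlier observations $\xi_j$ of the episode are independent signs with mean $\omega_k\delta'$, where $\delta'=\delta/(1-p)\le0.3/\sqrt L$. Bayes' rule gives $\hat\omega=\tanh(\lambda\sum_j\xi_j)$, with $\lambda=\operatorname{artanh}\delta'$ and $\lambda^2\le0.1/L$. Hence, given that the round is reached,

$$\mathbf E\,\hat\omega^2\le\lambda^2(L+L^2\delta'^2)\le\tfrac13.$$

Therefore

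$$J^{\rm fc}(2)\le V+\sum_{k=1}^L\frac{n_k}n\cdot\frac{L\delta^2}{36\,n_{k-1}}. \tag{11}$$

*3) The informed investor.* Hold $\Gamma/2$ at level $0$, hold $\omega_k\delta/(6h)$ during the completed rounds of level $k$, and hold nothing otherwise. Each round reached contributes at least $\delta^2/(12h)$ to expected profit minus risk. On average, an episode reaches at least $2L/3$ rounds. The turnover is at most $\delta/(3h)$ for a level $k$ episode, and at most $\Gamma$ for level $0$. At cost rate $c'$, this gives

$$J^*(c')\ge V+\sum_{k=1}^L\frac{n_k}n\Big(\frac{L\delta^2}{18\,n_{k-1}}-\frac{c'\delta}{3n_{k-1}}\Big)-\frac{c'\Gamma}n.$$

Subtract (11), and use $n_k/n_{k-1}=3L$ and $\Gamma\le3L^2\delta$:

$$J^*(c')-J^{\rm fc}(2)\ge\frac{L^2\delta}n\Big(\frac{\sqrt L}{48}-4c'\Big).$$

The right side is positive for $c'=2K$ with $K<\sqrt L/384$. $\square$
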